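# On the optimal noise dependence of Metropolis algorithms with Gaussian proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis algorithms whose Gaussian proposals have an arbitrary state-dependent mean and covariance are studied for underdetermined Bayesian inverse problems in fixed finite dimension, as the noise level $\sigma$ tends to zero. The posterior is first restricted to a bounded neighborhood of the level set of the forward map. Under two conditions on the order $k$ of contact between straight lines and this level set, the best possible spectral gap is $\sigma^{2/k}$ up to logarithmic factors. It is attained by a generalized preconditioned Crank–Nicolson (gpCN) proposal with state-dependent covariance, and every $k\ge2$ occurs. The results are applied to the elliptic problem on which the gpCN algorithm was first tested, with a piecewise constant coefficient on a fixed mesh that has at least five cells per observation interval. For the unrestricted posterior, every Gaussian proposal has a spectral gap of at most $\sigma^{1/2-o(1)}$. The optimal mixing time from a warm start, to any sufficiently small fixed error, is $\sigma^{-1/2+o(1)}$.

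## 1 Introduction

Let an unknown $u\in\mathbb R^d$ with nondegenerate Gaussian prior $\mu_0=N(0,C)$ be observed through a smooth map $G\colon\mathbb R^d\to\mathbb R^m$, $m<d$, with Gaussian noise of standard deviation $\sigma$. Given data $y$, the posterior is
$$
\frac{\mathrm d\mu_\sigma}{\mathrm d\mu_0}(u)=\frac1{Z_\sigma}\exp\Big(-\frac{|G(u)-y|^2}{2\sigma^2}\Big). \tag{1}
$$
We fix $d$, $G$ and $y$ and let $\sigma\to0$, so that $\mu_\sigma$ concentrates near the level set $G^{-1}(y)$.

Rudolf and Sprungk [11] introduced the gpCN Metropolis algorithm for such problems. In simulations for a one-dimensional elliptic equation, its performance appeared not to depend on $\sigma$. They proved a qualitative spectral gap for restrictions of the target measure. They also defined a version with state-dependent covariance, whose gap and efficiency they left open [11, Section 5].

In [12] the same authors obtain noise-independent gaps for Gaussian posteriors. They also obtain noise-independent acceptance rates and jump distances for posteriors concentrating at a point or along a linear manifold, and they expect curved level sets to require local Hessian information. Gaps for multimodal concentrating targets are proved in [7].

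For the isotropic random walk near an affine level set, [3] derives the time scale $\sigma^{-2}$, which large steps improve in codimension one. The experiments in [2] show the same degeneration for standard position-dependent proposals on a curved level set. That paper avoids it by a constrained Hamiltonian method, whose proposals are not Gaussian. Geometric ergodicity of position-dependent random walks for a fixed target is studied in [9].

These works analyze particular proposals. We ask for the best dependence on $\sigma$ that *any* proposal $N(a(u),\Sigma(u))$ can achieve. This class contains the pCN, gpCN, Langevin and stochastic Newton proposals, and $a,\Sigma$ may be arbitrary measurable functions that depend on $\sigma$.

The answer depends on how closely straight lines can follow the level set. For restricted posteriors we prove two bounds, each up to logarithmic factors.

* Suppose that at *one* point no line has contact of order above $k$, and that no line has contact above $k/2$ both there and at a second point. Then every Gaussian proposal has gap at most $\sigma^{2/k}$ (Theorem 7).
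* Suppose that near *every* point the tangent spaces are spanned by smooth fields of directions with contact of order at least $k$. Then some state-dependent gpCN proposal has gap at least $\sigma^{2/k}$ (Theorem 9).

Our main result, Theorem 14, concerns the test problem of [11], with a piecewise constant coefficient on a fixed mesh having at least five cells per observation interval. There the relevant order is $k=4$, for any number of observations and any nondegenerate Gaussian prior. For the unrestricted posterior and a sufficiently small fixed error, the optimal number of steps from a warm start is
$$
\sigma^{-1/2+o(1)}.
$$
Thus no Gaussian proposal is independent of the noise in this problem. On the other hand, state-dependent covariances can do much better than the scale $\sigma^{-2}$ of [2], [3].

The optimal covariances are obtained by an existence argument. We count Markov chain steps and ignore the cost of constructing the proposal. All constants may depend on $d$.

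Section 2 fixes the setting. Section 3 proves the upper bound and Section 4 gives the matching construction. The elliptic problem is treated in Section 5, and Section 6 lists open questions. Three technical proofs are collected in Appendix A.

## 2 Preliminaries

Throughout, $\sigma$ is sufficiently small and $L=\log(1/\sigma)$. Positive constants $c$, and those hidden in $\lesssim$, may change from line to line. They depend neither on $\sigma$ nor on the proposal. The Lebesgue measure of a set $S$ is $|S|$.

### 2.1 Metropolis kernels and spectral gaps

For a $\pi$-reversible transition kernel $K$ let
$$
\mathcal E(f)=\frac12\iint|f(u)-f(v)|^2K(u,\mathrm dv)\,\pi(\mathrm du),\qquad 
\operatorname{gap}(K)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi(f)}.
$$
This is at least the absolute spectral gap used in [11]. It equals twice the absolute gap of the lazy kernel $\widetilde K=(I+K)/2$.

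**Definition 1 (Gaussian Metropolis kernel).** A *Gaussian Metropolis kernel for $\pi$* is a $\pi$-reversible kernel
$$
K(u,\mathrm dv)=\alpha(u,v)P(u,\mathrm dv)+r(u)\delta_u(\mathrm dv),
$$
where $0\le\alpha\le1$ and $P$ is a transition kernel such that every $P(u,\cdot)$ is Gaussian.

The state-dependent gpCN proposal of [11] is an example. Fix a step size $s\in(0,1)$. In linear coordinates with $C=I$, it reads
$$
P_\Gamma(u,\cdot)=N\big((I-\Sigma(u))^{1/2}u,\ \Sigma(u)\big),\qquad \Sigma(u)=s^2(I+\Gamma(u))^{-1},
$$
where $\Gamma(u)$ is positive semidefinite. It is used with the Metropolis–Hastings acceptance probability. Every measurable field $0<\Sigma(u)\le s^2I$ arises from some $\Gamma$.

Since $1-\sqrt{1-t}\le\sqrt t$ on $[0,1]$, the mean differs from $u$ by at most $|u|$ in the norm $|\Sigma(u)^{-1/2}\cdot|$. Hence, for $u$ in a bounded set, the proposal density satisfies
$$
p_\Gamma(u,v)\gtrsim\det\Sigma(u)^{-1/2}\quad\text{whenever}\quad|\Sigma(u)^{-1/2}(v-u)|\lesssim1. \tag{2}
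$$

### 2.2 Restricted posteriors

**Definition 2 (Admissible set).** A closed convex set $D\subset\mathbb R^d$ with nonempty interior and smooth boundary is *admissible* if:

1. $\{u\in D:|G(u)-y|\le\sigma_0\}$ is compact for some $\sigma_0>0$;
2. $\mathcal M=D\cap G^{-1}(y)$ is nonempty and connected, and the derivative of $G$ has rank $m$ on $\mathcal M$;
3. $G^{-1}(y)$ is transversal to $\partial D$.

For fixed $R>0$ we put
$$
\Omega=\{u\in D:|G(u)-y|\le R\sigma\},\qquad\mu_\sigma^\Omega=\mu_\sigma(\,\cdot\mid\Omega).
$$
We denote by $g(\sigma)$ the supremum of $\operatorname{gap}(K)$ over all Gaussian Metropolis kernels for $\mu^\Omega_\sigma$.

The set $\mathcal M$ is a compact manifold of dimension $n=d-m$, possibly with boundary. Using $G-y$, and near $\partial D$ also the signed distance to $\partial D$, as local coordinates gives the following facts.

* Every point of $\Omega$ is within $O(\sigma)$ of $\mathcal M$.
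* Every point of $\mathcal M$ is within $O(\sigma)$ of a ball of radius $c\sigma$ contained in $\Omega$.
* We have $|\Omega|\asymp\sigma^m$, and the density of $\mu_\sigma^\Omega$ is $\asymp\sigma^{-m}$ on $\Omega$.
* Every fixed neighborhood of a point of $\mathcal M$ has $\mu_\sigma^\Omega$-measure $\gtrsim1$.

### 2.3 Contact of lines with the level set

The *order* at $x$ of the line with direction $h\neq0$ is the order of vanishing of $t\mapsto G(x+th)-y$ at $t=0$. At a point of $\mathcal M$, the tangent lines are those of order at least two.

**Definition 3 (Contact conditions).** Let $k\ge2$ be an integer.

* $(\mathrm U_k)$: There is $x_0\in\mathcal M\setminus\partial D$ such that no line has order $>k$ at $x_0$, and no line has order $>k/2$ both at $x_0$ and at another point of $\mathcal M$.
* $(\mathrm L_k)$: Near every point of $\mathcal M$ there are smooth, linearly independent vector fields $X_1,\dots,X_n$ on $G^{-1}(y)$ such that each direction $X_i(x)$ has order at least $k$ at $x$.

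All notions of this section are invariant under linear changes of coordinates.

## 3 Upper bounds for Gaussian proposals

A proposal with an arbitrary mean can make long jumps, so bounding the step size does not suffice. We show instead that a Gaussian measure, restricted to a thin neighborhood of the level set, almost determines the value of a suitable function. Reversibility then yields an almost conserved quantity.

In this section $\mathbb R^m$ carries the maximum norm. For a smooth map $F\colon\mathbb R^d\to\mathbb R^m$ write $\partial_h^jF(z)=\frac{\mathrm d^j}{\mathrm dt^j}F(z+th)|_{t=0}$. We use the two-point inequality
$$
\max_{0\le j\le k/2}\ \max\big\{|\partial_h^jF(z)|,\ |\partial_h^jF(z')|\big\}\ \ge\ \frac{|h|^k}{\Lambda},\qquad h=z'-z. \tag{3}
$$
We also need the classical sublevel estimate, see [4]. If a real $C^j$ function $q$ satisfies $|q^{(j)}|\ge\lambda$ on an interval, with $j\ge1$, then the part of that interval where $|q|\le\eta$ has measure at most $c_j(\eta/\lambda)^{1/j}$.

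**Lemma 4 (Gaussian measures near the level set).** Let $k\geq2$, $\Lambda\ge1$ and $0<\eta\le1/2$. Let $B$ be a ball on which $|\partial_h^kF|\le\Lambda|h|^k$ for all $h$, and let $T\subset B\cap\{|F|\le\eta\}$ be a Borel set. Let $\varphi\colon\mathbb R^d\to[0,1]$ be $1$-Lipschitz, and assume (3) for all $z,z'\in T$ with $\varphi(z)\ne\varphi(z')$. Then every Gaussian measure $\gamma$ satisfies
$$
\min_{b\in[0,1]}\int_T(\varphi-b)^2\,\mathrm d\gamma\ \le\ \Delta:=c\,\Lambda^3\eta^{2/k}\log^{d/2}(1/\eta), \tag{4}
$$
where $c$ depends only on $d$, $m$ and $k$.

*Proof.* Fix $z\in T$. Call $z'=z+h$ *steep for $z$* if $z'\in T$ and $|\partial^j_hF(z')|\ge|h|^k/\Lambda$ for some $j\le k/2$. We claim that for every vector $h$,
$$
|h|^2\,\big|\{t\in[\tfrac12,1]:z+th\text{ is steep for }z\}\big|\lesssim\Lambda^3\eta^{2/k}. \tag{5}
$$
Put $\lambda=2^{-k}|h|^k/\Lambda$. If $\lambda\le\eta$, then $|h|^2\le4(\Lambda\eta)^{2/k}$ and (5) holds.

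Otherwise, consider the interval of those $t\in[\frac12,1]$ with $z+th\in B$. For each $t$ counted in (5), some component $q$ of $t\mapsto F(z+th)$ satisfies $|q(t)|\le\eta$ and $|q^{(j)}(t)|\ge\lambda$ for some $1\le j\le k/2$. Moreover, $|q^{(k)}|\le2^k\Lambda^2\lambda$.

By Taylor's formula, the interval splits into $O(\Lambda^2)$ pieces on each of which $q^{(j)}$ is within $\lambda/4$ of a polynomial of degree less than $k$. Hence $\{|q^{(j)}|\ge\lambda\}$ is covered by $O(\Lambda^2)$ intervals on which $|q^{(j)}|\ge\lambda/2$. By the sublevel estimate, each of them contributes a measure
$$
\lesssim(\eta/\lambda)^{1/j}\le(\eta/\lambda)^{2/k}=4(\Lambda\eta)^{2/k}|h|^{-2}.
$$
This proves (5).

Write $\gamma$ as the law of $Y(\xi)=a+\Sigma^{1/2}\xi$ with $\xi$ standard normal. Choose $r\lesssim\log^{1/2}(1/\eta)$ with $\mathbb P(|\xi|>r)\le\eta$. We pass to polar coordinates and apply (5) on each dyadic range of the radius. Summing the resulting geometric series gives, for all $z\in T$,
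$$
\int_{|\zeta|\le2r}|\Sigma^{1/2}\zeta|^2\,\mathbf 1\{z+\Sigma^{1/2}\zeta\text{ is steep for }z\}\,\mathrm d\zeta\lesssim r^d\Lambda^3\eta^{2/k}.
$$
Let $\nu$ be the standard normal distribution restricted to $\{|\xi|\le r,\ Y(\xi)\in T\}$, without normalization. By (3), if two points of $T$ have different values of $\varphi$, then one is steep for the other. Since $\nu$ has density at most one,
$$
\iint\big(\varphi(Y(\xi))-\varphi(Y(\xi'))\big)^2\,\nu(\mathrm d\xi')\,\nu(\mathrm d\xi)\lesssim\nu(\mathbb R^d)\,r^d\Lambda^3\eta^{2/k}.
$$
Take $b=\varphi(Y(\xi))$ for a point $\xi$ at which the inner integral is at most its average. If $\nu=0$, take $b=0$. The region $|\xi|>r$ adds at most $\eta\le\eta^{2/k}$. ∎

**Proposition 5 (A slowly varying function).** Let $K$ be a Gaussian Metropolis kernel for $\pi$. Let $u\mapsto z(u)$ be a linear map into a Euclidean space on which the assumptions of Lemma 4 hold, and put $\phi=\varphi\circ z$. Then there is a function $f$ with values in $[0,1]$ such that
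$$
\mathcal E(f)\le\Delta+\pi(z\notin T),\qquad
\operatorname{Var}_\pi(f)\ge\frac12\inf_{a,a'\in\mathbb R}\int\min\{|\phi-a|,|\phi-a'|\}^2\,\mathrm d\pi .
$$

*Proof.* The image $\gamma_u$ of $P(u,\cdot)$ under $z$ is Gaussian. Let $b(u)$ be the mean of $\varphi$ under $\gamma_u(\cdot\mid T)$, and let $b(u)=0$ if $\gamma_u(T)=0$. This is a measurable choice of a minimizer in (4).

Let $Q$ be the restriction of $\pi(\mathrm du)K(u,\mathrm dv)$ to pairs $u\ne v$ with $z(u),z(v)\in T$. It is symmetric and dominated by $\pi(\mathrm du)P(u,\mathrm dv)$. Therefore
$$
\int(\phi(u)-b(v))^2\,\mathrm dQ=\int(\phi(v)-b(u))^2\,\mathrm dQ\le\Delta .
$$
So an accepted move approximately exchanges the values of $\phi$ and $b$. Put $f_+=\max\{\phi,b\}$ and $f_-=\min\{\phi,b\}$. Then
$$
|f_\pm(u)-f_\pm(v)|\le\max\{|\phi(u)-b(v)|,\ |b(u)-\phi(v)|\},
$$
so both functions satisfy the bound on $\mathcal E$. At every point, $\phi$ equals $f_+$ or $f_-$. Hence $\operatorname{Var}_\pi(f_+)+\operatorname{Var}_\pi(f_-)$ is at least the stated infimum. ∎

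We always take $\varphi=(r_0-|\cdot-z(x_0)|)_+$ with a small fixed $r_0$. Here $x_0\in\mathcal M\setminus\partial D$, and $z$ is not constant on any neighborhood of $x_0$ in $\mathcal M$. Then $\phi$ takes three distinct values at three points of $\mathcal M$. If fixed neighborhoods of these points have $\pi$-measure $\gtrsim1$, we obtain
$$
\operatorname{Var}_\pi(f)\gtrsim1. \tag{6}
$$

**Lemma 6 (From contact to the two-point inequality).** Let $F$ be smooth, $F(x_0)=0$, and let $A$ be compact. Suppose that $F$ vanishes to order at most $k$ at $x_0$ along every line. Suppose also that along no line does it vanish to order $>k/2$ both at $x_0$ and at another point of $A$. Then there are $\Lambda$ and a neighborhood $U$ of $x_0$ such that (3) holds for all $z\in U$ and $z'\in A$.

*Proof.* Otherwise there are $z_l\to x_0$ and $z_l'=z_l+\tau_le_l\in A$, with $|e_l|=1$ and $\tau_l>0$, for which the left side of (3) is $o(\tau_l^k)$. We may assume $e_l\to e$ and $\tau_l\to\tau$. If $\tau>0$, the limiting line has order $>k/2$ at both $x_0$ and $x_0+\tau e$, which is excluded.

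If $\tau=0$, the functions $t\mapsto\tau_l^{-k}F(z_l+t\tau_le_l)$ differ from their Taylor polynomials of degree $k$ by $o(1)$ in $C^k[0,1]$. Their derivatives of order at most $\lfloor k/2\rfloor$ at $0$ and $1$ tend to zero. These are at least $k+1$ Hermite data, so the Taylor polynomials tend to zero. Thus $\partial_e^jF(x_0)=0$ for all $j\le k$, which is also excluded. ∎

**Theorem 7 (Upper bound).** If $D$ is admissible and $(\mathrm U_k)$ holds, then $g(\sigma)\lesssim\sigma^{2/k}L^{d/2}$.

*Proof.* Apply Lemma 6 to $F=G-y$ and the compact set in Definition 2. Choose $\varphi$ with support in $U$. Then use Proposition 5 and (6) with $z(u)=u$, $T=\Omega$, $\eta=R\sigma$ and $\Lambda\lesssim1$. ∎

## 4 Optimal state-dependent gpCN proposals

A line of order $k$ stays within $O(\sigma)$ of the level set over a length $\sigma^{1/k}$. A covariance elongated along this line therefore allows steps of that length.

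The difficulty is that each state has only one covariance, while the chain needs several directions. Moves between states with very different covariances are almost always rejected. We connect the directions by a ladder of $O(L)$ intermediate covariances, in the spirit of simulated tempering [10]. The position on the ladder is encoded in the state itself, so no auxiliary variable is needed.

In this section we use coordinates with $C=I$ and put
$$
\mathcal D(f)=\iint_{\Omega\times\Omega}\min\{p_\Gamma(u,v),p_\Gamma(v,u)\}\,|f(u)-f(v)|^2\,\mathrm du\,\mathrm dv .
$$
The gpCN kernel for $\mu_\sigma^\Omega$ satisfies $\mathcal E(f)\asymp\sigma^{-m}\mathcal D(f)$.

### 4.1 Proposals built from needles

Fix constants $\kappa\in(0,1)$, $b\ge1$ and $J\in\mathbb N$. A *needle* is a rectangular box $N$ with $d-1$ sides of length $\kappa\sigma$ and one side with length in $[\kappa\sigma,1]$. Its $b\sigma$-neighborhood is denoted by $N^*$.

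**Lemma 8 (Mixing along needles).** Consider a finite family of needles in $\Omega$ such that no point lies in more than $J$ of the sets $N^*$. Then there are a measurable $\Gamma$ and a set $S\subset\Omega$ with the following properties.

1. Every cube $Q$ of the grid $\sigma\mathbb Z^d$ satisfies $|S\cap Q|\ge|\Omega\cap Q|/(J+1)$.
2. For every $f\in L^2(\Omega)$ there are numbers $a_N$ with
$$
\sum_N\int_{S\cap N^*}|f-a_N|^2\lesssim L^2\mathcal D(f). \tag{7}
$$
3. For every $f\in L^2(\Omega)$ and $a\in\mathbb R$,
$$
\int_\Omega|f-a|^2\lesssim\int_S|f-a|^2+L^2\mathcal D(f). \tag{8}
$$

The proof is given in Appendix A.1.

### 4.2 The spectral gap

**Theorem 9 (Lower bound).** Let $D$ be admissible and assume $(\mathrm L_k)$. For every small $\sigma$ there is a measurable $\Gamma$ whose gpCN kernel $K$ for $\mu_\sigma^\Omega$ satisfies
$$
\operatorname{gap}(K)\gtrsim\sigma^{2/k}L^{-2}.
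$$

*Proof.* Put $\delta=\theta\sigma^{1/k}$, with a small constant $\theta$ chosen below. Note that $\sigma/\delta\to0$. We use a path comparison at scale $\delta$, as in [6]. We then pass to a global Poincaré inequality by a standard discretization, cf. [5].

*Step 1: Local coordinates.* Take a maximal $\delta$-separated subset of $\mathcal M$, and let $x_0$ be one of its points. By compactness, the fields in $(\mathrm L_k)$ can be chosen on a ball of fixed radius about $x_0$, uniformly smooth and uniformly independent.

For $\xi\in\mathbb R^n$, let $x(\xi)$ be the nearby point of $G^{-1}(y)$ whose orthogonal projection to the tangent plane at $x_0$ is $x_0+\delta\sum_i\xi_iX_i(x_0)$. Let $\Pi$ be this projection expressed in the coordinates $\xi$, so that $\Pi(x(\xi))=\xi$. Fix a centered cube $Q_0$ such that $x(Q_0)$ contains $\mathcal M\cap B(x_0,3\delta)$.

There are an index $i_0$ and a number $t_0=O(1)$ such that $x(t_0e_{i_0}+5Q_0)$ lies in $D$ at distance at least $\delta$ from $\partial D$. We take $t_0=0$ whenever this is possible. Otherwise $x_0$ is within $O(\delta)$ of $\partial D$. By transversality, some $X_{i_0}(x_0)$ is then uniformly transversal to $\partial D$, and a large constant $t_0$ of the inward sign works.

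Fix a cube $[-\rho,\rho]^n$ that contains $7Q_0$ and $t_0e_{i_0}+7Q_0$ for all $x_0$. Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate replaced by zero. On this cube define
$$
Y_i(\xi)=x(\xi^{(i)})+\delta\,\xi_i\,X_i\big(x(\xi^{(i)})\big),\qquad\Theta_i=\Pi\circ Y_i .
$$
The map $Y_i$ sends coordinate lines in direction $e_i$ to straight lines of order at least $k$. Hence $|G(Y_i)-y|\lesssim\delta^k$. For small $\theta$ we obtain
$$
|G(Y_i(\xi))-y|\le R\sigma/2,\qquad|Y_i(\xi)-x(\Theta_i(\xi))|\le\sigma .
$$
Moreover, $\Theta_i$ is within $O(\delta)$ of the identity in $C^1$.

*Step 2: The needles.* For each $x_0$ and $i$, let $\xi^{(i)}$ run through a grid of mesh $\sigma/\delta$ in the cube. Intersect each segment $\{Y_i(\xi):|\xi_i|\le\rho\}$ with the convex set $D^-=\{u:B(u,\sigma)\subset D\}$. Thicken each nonempty intersection to a needle, by $\kappa\sigma/2$ on all sides. For small $\kappa$ these needles lie in $\Omega$.

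For any fixed $b$, the sets $N^*$ have bounded overlap. Indeed, a point is within $O(\delta)$ of only $O(1)$ points $x_0$, and each $\delta^{-1}Y_i$ is uniformly bi-Lipschitz. Let $\Gamma$, $S$ and, for a given $f$, the numbers $a_N$ be those of Lemma 8.

For $x\in\mathcal M$ let $B_x=B(x,b_0\sigma)$, with a large constant $b_0$. By Section 2.2 and Lemma 8, $|S\cap B_x|\asymp\sigma^d$. Also, each $u\in\Omega$ lies in $B_x$ for a set of $x\in\mathcal M$ of volume $\asymp\sigma^n$.

Let $\bar f(x)$ be the mean of $f$ over $S\cap B_x$. Let $\omega(x)^2$, with $\omega\ge0$, be the mean of $\sum_N\mathbf 1_{N^*}|f-a_N|^2$ over the same set. Then (7) gives
$$
\sigma^m\int_{\mathcal M}\omega^2\lesssim L^2\mathcal D(f). \tag{9}
$$
Call $x,x'\in\mathcal M$ *linked* if $B_x\cup B_{x'}\subset N^*$ for some needle $N$. Comparing both means with $a_N$, we get
$$
|\bar f(x)-\bar f(x')|\le\omega(x)+\omega(x')\quad\text{for linked }x,x'. \tag{10}
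$$

*Step 3: Local paths.* Put $T_i^t\xi=\Theta_i(\Theta_i^{-1}(\xi)+te_i)$. As a function of $(\xi,t)$, this is within $O(\delta)$ of $\xi+te_i$ in $C^1$. For $\xi\in Q_0$ with $x(\xi)\in\mathcal M$, and for $(t_1,\dots,t_n)\in3Q_0$, consider the path
$$
\xi,\qquad \xi^0=T_{i_0}^{t_0}\xi,\qquad\xi^i=T_i^{t_i}\xi^{i-1}\quad(1\le i\le n).
$$
The points $\xi^0,\dots,\xi^n$ lie in $t_0e_{i_0}+5Q_0$.

For $b$ large enough, the images under $x$ of consecutive points of the path are linked. To see this, note that both images are within $O(\sigma)$ of the same grid segment. Cutting the segment down to $D^-$ can matter only for the starting point, and only if $t_0\neq0$. In that case the segment is uniformly transversal to $\partial D$, so it enters $D^-$ within $O(\sigma)$ of the starting point.

For fixed $(t_1,\dots,t_n)$, each map $\xi\mapsto\xi^i$ is injective with Jacobian close to one. For fixed $\xi$, the same holds for $(t_1,\dots,t_n)\mapsto\xi^n$, and the image of this map contains $t_0e_{i_0}+Q_0$. Let $a(x_0)$ be the mean of $\bar f\circ x$ over that cube. Summing (10) along the path, squaring and integrating gives
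$$
\int_{\mathcal M\cap B(x_0,3\delta)}|\bar f-a(x_0)|^2\lesssim\int_{\mathcal M\cap B(x_0,c\delta)}\omega^2 . \tag{11}
$$

*Step 4: The global inequality.* Take a Lipschitz partition of unity $(\chi_{x_0})$ on $\mathcal M$, with supports in $B(x_0,2\delta)$ and gradients $O(1/\delta)$. Put $\tilde f=\sum_{x_0} a(x_0)\chi_{x_0}$. Since $\sum_{x_0}\nabla\chi_{x_0}=0$,
$$
|\tilde f-\bar f|+\delta|\nabla\tilde f|\lesssim\sum_{x_0}\mathbf 1_{B(x_0,3\delta)}\,|a(x_0)-\bar f| .
$$
Combine this with (11) and the Poincaré inequality on the compact connected manifold $\mathcal M$. We obtain a number $a$ with
$$
\int_{\mathcal M}|\bar f-a|^2\lesssim\delta^{-2}\int_{\mathcal M}\omega^2 .
$$
By Step 3, every $B_x$ lies in some $N^*$. Hence the variance of $f$ over $S\cap B_x$ is at most $\omega(x)^2$. Together with (9), this yields
$$
\int_S|f-a|^2\lesssim\sigma^m\int_{\mathcal M}\big(|\bar f-a|^2+\omega^2\big)\lesssim\delta^{-2}L^2\mathcal D(f).
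$$
By (8), the same bound holds with $\Omega$ in place of $S$. Dividing by $\sigma^m$ proves the theorem. ∎

### 4.3 The optimal exponent

**Corollary 10.** We have
$$
\sigma^{2/k}L^{-2}\lesssim g(\sigma)\lesssim\sigma^{2/k}L^{d/2}
$$
in each of the following situations.

1. $D$ is admissible, and both $(\mathrm U_k)$ and $(\mathrm L_k)$ hold.
2. $D$ is admissible, $\mathcal M$ does not meet $\partial D$, and $k=2$.
3. $D$ is a sufficiently small ball about a regular point $x_0$ of $G^{-1}(y)$ at which the maximal order of a line is $k<\infty$. In addition, the tangent space at $x_0$ is spanned by directions of order $k$ at which the map $h\mapsto(\partial_h^jG(x_0))_{1\le j<k}$ has surjective derivative.

*Proof.* The first case is Theorems 7 and 9.

In the second case, note that $(\mathrm L_2)$ always holds. Let $x_0$ be a point of $\mathcal M$ farthest from the origin. A tangent line there satisfies $|x_0+th|^2=|x_0|^2+t^2|h|^2$. So it meets $\mathcal M$ only at $x_0$, and its distance from $\mathcal M$ is $\gtrsim t^2$ for small $t$. This gives $(\mathrm U_2)$.

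In the third case, small balls are admissible, and $(\mathrm L_k)$ follows from the implicit function theorem. The case $\tau=0$ in the proof of Lemma 6 gives $(\mathrm U_k)$ for small $D$. ∎

**Example 11 (Every order occurs).** Let $d=k\geq2$, $m=1$, $y=0$ and
$$
G(u)=u_k+u_1^k+\sum_{j=2}^{k-1}\prod_{l=1}^{j}(u_j-l\,u_1).
$$
The directions of order at least $k$ at the origin are the multiples of $(1,l_2,\dots,l_{k-1},0)$ with $l_j\in\{1,\dots,j\}$. They have order exactly $k$, satisfy the surjectivity condition and span $\{h_k=0\}$. Hence $g(\sigma)=\sigma^{2/k+o(1)}$ on small balls about the origin.

## 5 The elliptic inverse problem

We turn to the test problem of [11, Section 3.3]. The solution of
$$
(\mathrm e^{u}p')'=0\ \text{ on }[0,1],\qquad p(0)=0,\quad p(1)=2,
$$
is observed at $m\ge1$ interior points. Where [11] truncates a sine series, we take $u$ piecewise constant on a fixed mesh of $d$ cells with lengths $\ell_i$.

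The observation points are mesh nodes. They divide the cells into blocks $I_0,\dots,I_m$, and we assume that **each block has at least five cells**. Then
$$
G_j(u)=2\,\frac{W_0+\dots+W_{j-1}}{W_0+\dots+W_m},\qquad W_j(u)=\sum_{i\in I_j}\ell_i\mathrm e^{-u_i}.
$$
We assume that the data are attainable, that is, $0=y_0<y_1<\dots<y_m<y_{m+1}=2$. The prior covariance $C$ is any positive definite matrix.

With $\beta_j=y_{j+1}-y_j$, the level set consists of those $u$ for which $W_j(u)/\beta_j$ does not depend on $j$. On each block we define probability weights
$$
w_i(u)=\ell_i\mathrm e^{-u_i}/W_j(u),\qquad i\in I_j .
$$

Write $u=v+\sum_{j=1}^mt_j\mathbf 1_{I_j}$ with $v$ orthogonal to $\mathbf 1_{I_1},\dots,\mathbf 1_{I_m}$, and put $\psi_j=\log(W_j/W_0)$. Since $\psi_j(u)=\psi_j(v)-t_j$, the map $u\mapsto(v,\psi)$ is a diffeomorphism with constant Jacobian. Moreover, $G$ is a diffeomorphic function of $\psi$. Hence the sets $D_R=\{|v|\le R\}$ are admissible, and the weights vary freely along the level set.

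In the coordinates $(v,\psi)$, the prior density is positive, continuous and $\lesssim\mathrm e^{-c|v|^2}$. It follows that $Z_\sigma\asymp\sigma^m$, and that fixed neighborhoods of points of the level set have $\mu_\sigma$-measure $\gtrsim1$. It also follows that, for $D=D_R$,
$$
\lim_{R\to\infty}\ \limsup_{\sigma\to0}\ \mu_\sigma(\Omega^c)=0. \tag{12}
$$

### 5.1 Lines of order four

We have $W_j(x+th)=W_j(x)\sum_{i\in I_j}w_i\mathrm e^{-th_i}$. So a direction $h$ has order at least $k$ at $x\in G^{-1}(y)$ exactly when the moments
$$
\sum_{i\in I_j}w_i(x)\,h_i^{\,l},\qquad 1\le l<k, \tag{13}
$$
are the same in all blocks. Three moments can always be matched.

**Lemma 12.** Condition $(\mathrm L_4)$ holds for every admissible $D$.

*Proof.* Fix $x$ and a block $I_j$. Let $E_j\subset\mathbb R^{I_j}$ be the space of vectors with mean zero under the weights $w_i$. Let $V_j$ be the set of vectors that take at least three distinct values and whose first three moments are $0,1,0$. At such a vector the gradients of the three moments are independent, by the Vandermonde determinant. So each element of $V_j$ extends to a smooth function of $x$ with the same moments.

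We claim that $V_j$ spans $E_j$. The cubic form $\sum_i w_ih_i^3$ is odd, so it has a zero on every great circle of the sphere $\{h\in E_j:\sum_iw_ih_i^2=1\}$. It therefore has infinitely many zeros on this sphere. Only finitely many points of the sphere take just two values, so $V_j\neq\emptyset$.

Near an element of $V_j$, the zeros of the cubic form are a hypersurface of $E_j$ consisting of multiples of elements of $V_j$. If $V_j$ did not span $E_j$, the form would thus vanish on a hyperplane $E'\subset E_j$, of dimension $|I_j|-2\ge3$.

By polarization, all coordinatewise products $hh'$ with $h,h'\in E'$ would then be orthogonal to $E'$ in the weighted inner product. They would span a space of dimension at most two. But $E'$ projects onto $\mathbb R^3$ in some three coordinates, and hence so does the span of these products. This contradiction proves the claim.

By (13), every $h\in V_0\times\dots\times V_m$ has order at least four, and so does the constant vector. Since $V_j=-V_j$, these vectors span $\mathbb R\mathbf 1\oplus E_0\oplus\dots\oplus E_m$, which has dimension $n$. A basis chosen among them extends to the required fields. ∎

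### 5.2 A dominant cell

We say that $u$ has a *dominant cell* if, for some $i_0\in I_0$,
$$
1-w_{i_0}(u)<\min_{i\in I_1}w_i(u). \tag{14}
$$
Such points form a nonempty open part of the level set. They rule out contact of higher order.

Adding a constant to $u$ does not change $G$, so we first remove this direction. Let $z(u)$ be the restriction of $u$ to $I_0\cup I_1$ minus its arithmetic mean. On the range of $z$ define
$$
F(z)=W_0(z)/\beta_0-W_1(z)/\beta_1 .
$$

**Lemma 13.** Let $x_0$ have a dominant cell. There is a neighborhood $U$ of $z(x_0)$ such that (3) holds with $k=4$ and $\Lambda=\mathrm e^{c(1+|z'-z|)}$ for all $z\in U$ and all $z'$.

The proof, in Appendix A.2, is a quantitative form of Laguerre's rule of signs for exponential sums [8].

### 5.3 Optimal spectral gap and mixing time

Let $t_\sigma(\varepsilon)$ be the least $N$ for which some Gaussian Metropolis kernel $K$ for the unrestricted posterior satisfies
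$$
\|\nu\widetilde K^N-\mu_\sigma\|_{\rm tv}\le\varepsilon\quad\text{for all probability measures }\nu\le2\mu_\sigma .
$$

**Theorem 14 (Optimal noise dependence).** In the setting of this section there are constants $c,\varepsilon_0,R_0>0$, depending on the mesh, the prior and the data, such that the following hold for small $\sigma$.

1. Every Gaussian Metropolis kernel $K$ for $\mu_\sigma$ satisfies
$$\operatorname{gap}(K)\le\sigma^{1/2}\mathrm e^{c\sqrt L}.$$
2. For fixed $R\ge R_0$ and $D=D_R$,
$$\sigma^{1/2}L^{-2}\lesssim g(\sigma)\lesssim\sigma^{1/2}L^{d/2}.$$
3. For fixed $\varepsilon\in(0,\varepsilon_0)$,
$$\sigma^{-1/2}\mathrm e^{-c\sqrt L}\le t_\sigma(\varepsilon)\lesssim\sigma^{-1/2}L^2.$$

The lower bound in 2 and the upper bound in 3 are achieved by state-dependent gpCN proposals.

*Proof.* Fix $x_0\in G^{-1}(y)$ with a dominant cell, and choose $R_0$ so that $x_0$ is interior to $D_{R_0}$. Take $\varphi$ with support in the neighborhood $U$ of Lemma 13.

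*Assertion 1.* Since $Z_\sigma\gtrsim\sigma^m$, there is $r=c\sqrt L$ such that $|u|\le r$ and $|G(u)-y|\le r\sigma$ outside a set of $\mu_\sigma$-measure at most $\sigma$. For such $u$ we have $|\psi_1(u)-\log(\beta_1/\beta_0)|\lesssim r\sigma$. Hence $z(u)$ lies in
$$
T=\{z:|z|\le r,\ |F(z)|\le\eta\},\qquad\eta=\sigma\mathrm e^{c\sqrt L}.
$$
By Lemma 13, the assumptions of Lemma 4 hold with $k=4$ and $\Lambda=\mathrm e^{c\sqrt L}$. Proposition 5 and (6) give a function $f$ with values in $[0,1]$ such that
$$
\mathcal E(f)\le\sigma^{1/2}\mathrm e^{c\sqrt L},\qquad\operatorname{Var}_{\mu_\sigma}(f)\ge2\varepsilon_0, \tag{15}
$$
where $\varepsilon_0>0$ is a constant. The assertion follows.

*Assertion 2.* For the upper bound, repeat this argument with $T=z(\Omega)$, $\eta\lesssim\sigma$ and $\Lambda\lesssim1$. The lower bound is Theorem 9 together with Lemma 12.

*Assertion 3.* With $f$ from (15), let $\nu$ have density $1+f-\mu_\sigma(f)\in[0,2]$ with respect to $\mu_\sigma$. The spectral theorem and the inequality $1-\lambda^N\le N(1-\lambda)$ give
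$$
\|\nu\widetilde K^N-\mu_\sigma\|_{\rm tv}\ \ge\ \nu\widetilde K^Nf-\mu_\sigma(f)\ \ge\ \operatorname{Var}_{\mu_\sigma}(f)-N\mathcal E(f)/2 .
$$
This proves the lower bound.

For the upper bound we use a weak Poincaré inequality, cf. [1]. By (12), choose $R$ with $4\mu_\sigma(\Omega^c)\le\varepsilon^2$ for all small $\sigma$. Let $\Gamma$ be given by Theorem 9, with restricted gap at least $\gamma=c\sigma^{1/2}L^{-2}$. Let $K$ be the gpCN kernel with the same $\Gamma$ and target $\mu_\sigma$. Its Dirichlet form is at least $\mu_\sigma(\Omega)$ times the restricted one. So every $f$ with values in $[0,2]$ satisfies
$$
\operatorname{Var}_{\mu_\sigma}(f)\le\gamma^{-1}\mathcal E(f)+\varepsilon^2 .
$$
We also have $\operatorname{Var}_{\mu_\sigma}(\widetilde Kf)\le\operatorname{Var}_{\mu_\sigma}(f)-\mathcal E(f)/2$. Hence the density of $\nu\widetilde K^N$ has variance at most $(1-\gamma/2)^N+\varepsilon^2$. The total variation distance is at most half the square root of this variance, so $N\lesssim1/\gamma$ steps suffice. ∎

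The theorem fixes the mesh before choosing $R$ or $\varepsilon$. This order matters, because on a fine mesh a dominant cell requires a large oscillation of $u$. Away from such states the exponent can be small, but it is never zero.

**Proposition 15 (Other restrictions).** Let $D$ be any admissible set for the elliptic problem.

1. For each $k\geq2$ there is $\tau_k>0$, depending only on $k$, such that $g(\sigma)\gtrsim\sigma^{2/k}L^{-2}$ whenever all weights $w_i$ are at most $\tau_k$ on $\mathcal M$.
2. In all cases, $g(\sigma)\lesssim\sigma^{2/k_*}L^{d/2}$ with $k_*=|I_0|+|I_1|-1$.

The proof is in Appendix A.3. For fixed observation points and a fixed bound on the oscillation of $u$ over $\mathcal M$, the hypothesis of the first part holds on every sufficiently fine mesh.

## 6 Outlook

We have determined exponents, but not the logarithmic corrections. For the unrestricted elliptic posterior, the mixing time is bounded from both sides, whereas the spectral gap is bounded only from above. A matching gap would require control of the far tails.

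Our constants depend on the dimension, and Proposition 15 shows that even the exponent of a restricted problem can depend on it. The optimal noise dependence for the undiscretized equation therefore remains open. It would also be useful to find a cheaply computable covariance, based on the moment conditions (13), that attains the exponent $1/2$.

## Appendix A: Proofs

### A.1 Proof of Lemma 8

*Construction.* For a needle $N$ of length $\lambda$, choose $l_N\ge0$ with $2^{-l_N}\lambda\in[\kappa\sigma,2\kappa\sigma)$. Then $l_N+1\lesssim L$. Divide one short side of $N$ into $l_N+1$ equal parts. This cuts $N$ into parallel slabs of full length, numbered consecutively by $l=0,\dots,l_N$.

Cut slab $l$ into $2^l$ congruent *bricks* of length $2^{-l}\lambda$. The *parent* $Q'$ of a brick $Q$ in slab $l\ge1$ is the brick of slab $l-1$ that covers the same part of the long axis. Slab $0$ is the *root*, and the bricks of slab $l_N$ are the *leaves*. A leaf has diameter $O(\sigma)$ and volume $\gtrsim\sigma^d/L$.

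The bricks of all needles and the grid cubes generate a finite partition of $\Omega$. Each atom lies in at most $J$ bricks. Split each atom into $J+1$ parts of equal volume. Give one part to each brick that contains the atom, and put the remaining parts into $S$.

Each brick $Q$ thus receives a set $S_Q\subset Q$, and these sets together with $S$ partition $\Omega$. We have
$$
|S_Q|=|Q|/(J+1),\qquad|S\cap Q|\ge|Q|/(J+1),
$$
and the first assertion of the lemma holds.

On $S_Q$, let $\Sigma$ have the axes of $Q$ as principal axes, with standard deviations $s$ times the side lengths. On $S$ and outside $\Omega$, let $\Sigma=s^2\sigma^2I$.

For a leaf $Q$, let $Q^+$ be its $(b+1)\sigma$-neighborhood. The sets $Q^+$ belonging to $N$ cover $N^*$. By (2), $\min\{p_\Gamma(u,v),p_\Gamma(v,u)\}$ is

* $\gtrsim1/|Q|$ on $S_Q\times S_Q$ and on $S_Q\times S_{Q'}$;
* $\gtrsim\sigma^{-d}$ on $S_Q\times(S\cap Q)$ and on $(S\cap Q)\times(S\cap Q^+)$, if $Q$ is a leaf.

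Each pair $(u,v)$ occurs in $O(1)$ of these products.

*Moving along the ladder.* Let $f_Q$ be the mean of $f$ over $S_Q$, and let $a_N$ be this mean for the root of $N$. Put $E_N=\sum_Q|Q|\,|f_Q-f_{Q'}|^2$, where the sum runs over the bricks of $N$ other than the root. The first density bound gives
$$
\sum_Q\int_{S_Q}|f-f_Q|^2+\sum_NE_N\lesssim\mathcal D(f).
$$
The descendants of a brick in any one slab have the same total volume as the brick. Applying the Cauchy–Schwarz inequality along the path to the root therefore gives, for each slab of $N$,
$$
\sum_{Q\text{ in the slab}}|Q|\,|f_Q-a_N|^2\le l_NE_N .
$$
Using this for the last slab, and then for all slabs, we obtain
$$
\sum_N\sum_{Q\text{ leaf of }N}\int_{S_Q}|f-a_N|^2\lesssim L\,\mathcal D(f),\qquad
\sum_N\sum_{Q\text{ brick of }N}\int_{S_Q}|f-a_N|^2\lesssim L^2\mathcal D(f). \tag{16}
$$

*Proof of (7).* Let $Q$ be a leaf of $N$. Compare $f(u'')$ with $a_N$ through $f(u')$ and $f(u)$. Average over $u\in S_Q$ and $u'\in S\cap Q$, and integrate over $u''\in S\cap Q^+$. This gives
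$$
\begin{aligned}
\int_{S\cap Q^+}|f-a_N|^2\lesssim{}&\frac1{|Q|}\int_{S\cap Q}\int_{S\cap Q^+}|f(u'')-f(u')|^2\\
&+\frac{\sigma^d}{|Q|^2}\int_{S_Q}\int_{S\cap Q}|f(u')-f(u)|^2+\frac{\sigma^d}{|Q|}\int_{S_Q}|f-a_N|^2 .
\end{aligned}
$$
Sum over all leaves, and use $\sigma^d/|Q|\lesssim L$, the second density bound and (16). The three terms contribute $O(L)$, $O(L^2)$ and $O(L^2)$ times $\mathcal D(f)$.

*Proof of (8).* By (16),
$$
\int_{\Omega\setminus S}|f-a|^2\lesssim L^2\mathcal D(f)+\sum_N|N|\,|a_N-a|^2 .
$$
Since $|S\cap N|\gtrsim|N|$, we have $|N|\,|a_N-a|^2\lesssim\int_{S\cap N}(|f-a_N|^2+|f-a|^2)$. Now (7) and the bounded overlap give (8). ∎

### A.2 Proof of Lemma 13

Let $U$ be a compact neighborhood of $z(x_0)$ on which (14) holds. Let $z\in U$ and $z'=z+\tau e$ with $\tau>0$ and $|e|=1$. The vector $e$ has arithmetic mean zero, so it is not constant. With $w_i=w_i(z)$, put
$$
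q(t)=\sum_{i\in I_0}w_i\mathrm e^{-te_i}-\sum_{i\in I_1}w_i\mathrm e^{-te_i}. \tag{17}
$$
Then
$$
F(z+te)=\frac{W_0(z)}{\beta_0}\,q(t)+F(z)\sum_{i\in I_1}w_i\mathrm e^{-te_i}.
$$
Let $A$ be the left side of (3) for $k=4$. Since $|F(z)|\le A$,
$$
\tau|q'(0)|+|q(\tau)|+\tau|q'(\tau)|+\tau^2|q''(\tau)|\lesssim\mathrm e^{c\tau}A. \tag{18}
$$
Integration by parts gives $q(t)=t\Psi(t)$, where
$$
\Psi(t)=\int_{-1}^1\mathrm e^{-tx}H(x)\,\mathrm dx,\qquad
H(x)=\sum_{i\in I_0}w_i\mathbf 1_{\{e_i\le x\}}-\sum_{i\in I_1}w_i\mathbf 1_{\{e_i\le x\}} .
$$

Let $x_2=e_{i_0}$, and let $x_1$ and $x_3$ be the minimum and maximum of $e$ over $I_1\cup\{i_0\}$. Clearly $H\ge0$ to the left of $x_1$, and $H\le0$ to the right of $x_3$. By (14), $H<0$ on $(x_1,x_2)$ and $H>0$ on $(x_2,x_3)$. Hence
$$
\widetilde H(x)=(x_1-x)(x_2-x)(x_3-x)H(x)\ge0 .
$$
If $H$ vanished almost everywhere, then $x_1=x_2=x_3$. The distribution of $e$ on $I_1$ would be a point mass, and its distribution on $I_0$ would be the same. So $e$ would be constant. Thus $\int\widetilde H>0$. This integral is continuous in $(z,e)$, so it is $\gtrsim1$ by compactness.

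Put $\Psi_0=\Psi$ and $\Psi_l=\Psi_{l-1}'+x_l\Psi_{l-1}$ for $l=1,2,3$. Then
$$
\Psi_3(t)=\int_{-1}^1\mathrm e^{-tx}\widetilde H(x)\,\mathrm dx\gtrsim\mathrm e^{-\tau},\qquad0\le t\le\tau,
$$
and
$$
\Psi_{l-1}(t)=\mathrm e^{x_l(\tau-t)}\Psi_{l-1}(\tau)-\int_t^\tau\mathrm e^{x_l(t'-t)}\Psi_l(t')\,\mathrm dt' .
$$
Apply the last identity three times, starting at $t=0$. The remaining triple integral of $\Psi_3$ is over a simplex of volume $\tau^3/6$, and its kernel is at least $\mathrm e^{-\tau}$. Therefore
$$
\tau^3\mathrm e^{-2\tau}\lesssim|\Psi(0)|+\mathrm e^{\tau}\big(|\Psi_0(\tau)|+\tau|\Psi_1(\tau)|+\tau^2|\Psi_2(\tau)|\big).
$$
Multiply by $\tau$ and use the identities
$$
\Psi(0)=q'(0),\qquad t\Psi=q,\qquad t^2\Psi'=tq'-q,\qquad t^3\Psi''=t^2q''-2tq'+2q .
$$
With (18), this gives $\tau^4\lesssim\mathrm e^{c\tau}A$. ∎

### A.3 Proof of Proposition 15

*Part 1.* We verify $(\mathrm L_k)$ and apply Theorem 9. Fix a point of $\mathcal M$ and a block, and let $a_i=\sum_{i'\le i}w_{i'}$, with the sum taken within the block. For $\theta\in\mathbb R^{k-1}$ put
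$$
h_i=a_i+\sum_{r=0}^{k-2}\theta_ra_i^r .
$$
As $\max_i w_i\to0$, the moments (13) converge, locally in $C^1$ as functions of $\theta$, to the corresponding integrals over $[0,1]$. The derivative of the limit at $\theta=0$ is $(l/(l+r))_{l,r}$. This is a Hilbert matrix with rescaled rows, so it is invertible.

For small $\tau_k$ there is therefore a small $\theta$ for which the $h_i$ are distinct and have the moments $1/(l+1)$, $1\le l<k$. We may also assume $1/\tau_k>3k$, so that the block has more than $3k$ cells. Near $h$, the vectors with these moments form a manifold $V$ of codimension $k-1$. Each of them extends smoothly when the weights vary.

Suppose that a linear functional $h'\mapsto\sum_iw_ib_ih_i'$ is constant on $V$. By Lagrange multipliers, $b_i=P(h_i)$ for a polynomial $P$ of degree at most $k-2$. Differentiating twice along curves in $V$ shows that the quadratic form $\sum_iw_iP'(h_i)\zeta_i^2$ vanishes on the tangent space of $V$ at $h$.

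This form therefore has rank at most $2(k-1)$. So $P'$ vanishes at more than $k$ of the $h_i$, and $P$ is constant. Hence the differences of elements of $V$ span the space of vectors with mean zero. As in Lemma 12, combining the blocks and adding the constant vector gives $(\mathrm L_k)$.

*Part 2.* The weights vary freely, so we can choose $x_0\in\mathcal M\setminus\partial D$ at which no nonempty proper subset of $I_0$ has the same total weight as a subset of $I_1$. For nonconstant $e$, the function (17) at $z(x_0)$ is then a nonzero exponential sum with at most $k_*+1$ terms. Such a sum has at most $k_*$ real zeros, counted with multiplicity [8].

Thus Lemma 6 applies to $F$ at $z(x_0)$ with $k=k_*$. Proposition 5 and (6), with $T=z(\Omega)$ and $\eta\lesssim\sigma$, complete the proof. ∎
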